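# Minimax rates of local polynomial regression for functional dependent data: small balls and the type of the covariate space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rates in nonparametric functional regression are customarily read off the small ball probability: smoothness $s$ should give the rate $h_n^s$, where $h_n$ is the radius of the smallest ball that receives data. We determine when this rule is right, for strongly mixing observations with a Gaussian covariate in a Banach space and a small ball function of exponential order. The rule gives the minimax rate at almost every point, in every space and for every $s$. At smooth points it can be beaten by a power of $h_n$. For $s\ge2$, it gives the minimax exponent for all designs and points if and only if the space has type $q$ for every $q<2$, and we compute the largest possible gain in every other space. For Brownian motion in $L^q$ we find the exact rate for all $s$ and $q$. At a Cameron–Martin point and for $s\geq 2$ it is $(\log n)^{-s/\min(q,2)}$, although the logarithmic small ball order does not depend on $q$. The fast rates are attained by a local polynomial fit in two scalar locating functions.

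**Keywords:** functional data analysis; local polynomial estimation; minimax rate; small ball probability; type of a Banach space; strong mixing

**Mathematics Subject Classification:** 62G08, 62R10, 62C20, 60G15, 46B09

## 1. Introduction

Functional data analysis deals with samples whose units are curves or other elements of an infinite-dimensional space. A basic problem is to estimate the regression operator $r(x)=\mathbb E(Y\mid X=x)$ at a given curve $x$; see Ferraty and Vieu [11]. The role of the design density is taken by the small ball probability $\phi_x(h)=\mathbb P(\|X-x\|\le h)$. For the usual Gaussian processes, $-\log\phi_x(h)$ has order $h^{-1/b}$ for some $b>0$. A sample of size $n$ then comes no closer to $x$ than $h_n\asymp(\log n)^{-b}$, and kernel estimators converge at the rate $h_n^s$ under a Hölder condition of order $s\le1$. We call $h_n^s$ the *small ball rate*. In finite dimensions, local polynomial fitting exploits smoothness of every order [9], also under dependence [22].

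Functional local linear estimators were studied in [1–3, 10]. Bouanani and Bouzebda [5], whose paper is our starting point, fit a polynomial of arbitrary degree in one scalar locating function and give limit theorems under strong mixing. Their higher-order smoothness condition concerns a one-dimensional conditional mean, and they do not address optimality. Mas [21] derived pointwise minimax lower bounds from small ball probabilities in Hilbert spaces, and Chagny and Roche [7] obtained matching bounds for $s\le1$. Chowdhury and Chaudhuri [8] found the best rate of kernel estimators in metric spaces. Jirak et al. [13] analysed a multivariate local polynomial estimator in a Hilbert space. They obtain polynomial rates for supersmooth operators, but under finite smoothness their bias bound carries a power of the projection dimension. Integrated risks, treated in [20, 24], are a different problem. To our knowledge, the pointwise minimax rate for $s>1$ in a Banach space has not been determined.

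We ask how much higher-order smoothness can give, and whether $\phi_x$ determines the answer. We prove three things.

1. The small ball rate is attainable in every separable Banach space and for every $s$. It is the minimax rate at almost every $x$ (Theorem 3.1).
2. At smoother points, such as those of the Cameron–Martin space, the geometry of the space intervenes. For $s\ge2$, the largest possible gain in the exponent of $\log n$ is exactly $s(1/q_{\mathfrak F}-1/2)$, where $q_{\mathfrak F}$ is the supremum of the types of the space (Theorem 3.4).
3. For Brownian motion in $L^q$, the exact rate at smooth points has three regimes when $q<2$, with transitions at $s=q$ and $s=2$ (Theorem 4.1).

The gain has a simple source. Adding a Gaussian sum $Z=\sum G_jz_j$ changes the mean of a function with bounded second derivative by $O(\sum\|z_j\|^2)$. Outside type 2, this can be far smaller than $\mathbb E\|Z\|^2$. Cancellation of this kind underlies the absence of smooth bump functions in many Banach spaces, found by Kurzweil [16] and Bonic and Frampton [4].

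Our proofs borrow several other ideas. Non-even smoothness is handled by combining Maurey's sampling device with Zolotarev's ideal metrics [30]. The lower bounds use trace duality in the manner of Figiel and Tomczak-Jaegermann [12]. Polynomial fitting in a radial variable appears in [6], and removal of Gaussian smoothing bias in Banach spaces appears in [14].

Section 2 defines the estimator. Section 3 states the general results, and Section 4 treats Brownian motion. Section 5 lists open questions. Section 6 derives the theorems from lemmas that are proved in Appendix A. Appendix B states the published results we use.

## 2. Local polynomial regression

Let $\mathfrak F$ be a real, separable, infinite-dimensional Banach space with closed unit ball $B$. For a random element $Z$, put $\ell(Z)=(\mathbb E\|Z\|^2)^{1/2}$. The letter $G=(G_j)$ denotes a standard normal vector independent of everything else, and $|\cdot|$ is the Euclidean norm. Positive constants $C,c_0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the sample size or on the dimensions used below.

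We observe $n$ terms of a strictly stationary sequence $(X_i,Y_i)$ in $\mathfrak F\times\mathbb R$. Its strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over past and future events separated by $k$ time steps.

**Definition 2.1.** Let $1\le q\le2$. The space $\mathfrak F$ has *type* $q$ if $\ell(\sum G_ju_j)\le C(\sum\|u_j\|^q)^{1/q}$ for all finite families $(u_j)$. The supremum of such $q$ is denoted by $q_{\mathfrak F}$. The space is *$q$-smooth* if some equivalent norm satisfies
$$\|u+w\|^q+\|u-w\|^q\le2\|u\|^q+C\|w\|^q .$$

For $1\le q<\infty$, the space $L^q$ is $\min(q,2)$-smooth and has $q_{\mathfrak F}=\min(q,2)$. For $C[0,1]$ we have $q_{\mathfrak F}=1$.

Fix $x\in\mathfrak F$, $s>0$ and $M\ge1$, and put $p=\lceil s\rceil-1$. For a $p$ times Fréchet differentiable $f:\mathfrak F\to\mathbb R$, set
$$[f]_s=\sup_{u\ne v}\frac{\|D^pf(u)-D^pf(v)\|}{\|u-v\|^{s-p}},\qquad 
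\mathcal H_s=\Big\{f:\ [f]_s\le M,\ \max_{0\le k\le p}\|D^kf(x)\|\le M\Big\}.$$

Let $X$ have a centred Gaussian law $\gamma$, with Cameron–Martin space $H$ and unit ball $B_H$. An orthonormal system $v_1,\dots,v_J$ in $H$ gives a decomposition
$$X=U\xi+X',\qquad Uy=\sum_{j\le J}y_jv_j .$$
Here $\xi=\xi(X)$ is a standard normal vector of measurable linear functionals, independent of $X'$. Write $\tau_J=\ell(X')$.

Take $J\ge2$, vectors $\mu,\theta\in\mathbb R^J$, and a diagonal matrix $S$ with entries in $(0,1]$. Put $\eta=S^{-1}(\xi-\mu)$ and $\eta_*=S^{-1}(\theta-\mu)$. Let $\mathbf e$ be a unit vector parallel to $\eta_*$, arbitrary if $\eta_*=0$. Our kernel and locating functions are
$$K=\frac{\exp\{(|\xi|^2-|\eta|^2)/2\}}{\det S},\qquad \beta_1=\langle\mathbf e,\eta-\eta_*\rangle,\qquad\beta_2=|\eta-\eta_*|^2 .$$
Thus $\beta_1$ is a linear locating function and $\beta_2$ is a squared Hilbertian semi-metric, corresponding to the two families discussed in [5]. We minimize
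$$\sum_{t=1}^n\Big(Y_t-\sum_{i+2k\le p}a_{ik}\,\beta_1(X_t)^i\beta_2(X_t)^k\Big)^2K(X_t). \tag{2.1}$$
The estimator $\widehat r(x)$ is the intercept $\widehat a_{00}$ truncated to $[-M,M]$, and is $0$ if the minimizer is not unique. The number of fitted coefficients depends only on $s$.

## 3. Main results for the regression operator

### 3.1. The small ball rate

Let $d_x(t)$ be the distance from $x$ to $\sqrt t\,B_H$. The following conditions are in force throughout.

(H1) $X$ has law $\gamma$, and $-\log\gamma(hB)\asymp h^{-1/b}$ as $h\downarrow0$, for some $b>0$.

(H2) $\alpha(k)\le Mk^{-\nu}$ for a fixed $\nu>0$.

(H3) $r\in\mathcal H_s$ and $\mathbb E|Y-r(X)|^4\le M$.

(H4) Either $d_x(t)\asymp t^{-c}$ as $t\to\infty$ for some $c>0$, or $x\in H$, in which case we set $c=\infty$.

For given $\gamma$ and $x$, the minimax risk is
$$R_n(x)=\inf_{\widetilde r}\ \sup\ \mathbb E|\widetilde r-r(x)|,$$
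where the infimum is over all estimators and the supremum is over all stationary sequences satisfying (H1)–(H3). By [29, Lemma 5.3], $-\log\phi_x(h)\asymp h^{-1/\min(b,c)}$. The small ball rate at $x$ is therefore $(\log n)^{-s\min(b,c)}$.

**Theorem 3.1.** *For every $\mathfrak F$ and every $s>0$,*
$$(\log n)^{-sc}\lesssim R_n(x)\lesssim(\log n)^{-s\min(b,c)},$$
*where the left side is $0$ if $c=\infty$. Moreover, $\gamma$-almost every $x$ satisfies (H4) with $c=b$. Hence $R_n(x)\asymp(\log n)^{-sb}$ almost everywhere.*

### 3.2. Comments on the conditions

Condition (H1) covers Brownian motion, fractional Brownian motion and their integrals in the usual norms [19]. The exponent in (H2) may be arbitrarily small, and no bound on joint small ball probabilities is needed. Our lower bounds already hold for independent observations, with any admissible noise or none.

The Hölder condition in (H3) is global, but it allows polynomial growth. Condition (H4) measures the smoothness of the target curve. Theorem 3.1 settles the case $c\le b$. The remaining points form a $\gamma$-null set, which includes the mean curve and all of $H$. The points of $H$ are those for which shifted small ball asymptotics are usually quoted, as in [5, Remark 3.1].

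The estimators may use $\gamma$, except in Proposition 3.5.

### 3.3. The role of type

Define
$$g(s,q)=\Big(\frac sq-\max\Big(1,\frac s2\Big)\Big)_+ .$$
It is positive exactly when $q<\min(s,2)$.

**Theorem 3.2.** *Let $1<q\le2$. Suppose that $s\le1$, or that $1<s<2$ and $\mathfrak F$ is $q$-smooth, or that $s\ge2$ and $\mathfrak F$ has type $q$. Then*
$$R_n(x)\gtrsim(\log n)^{-sb-g(s,q)}.$$
*For $s\ge2$ and arbitrary $\mathfrak F$, we have $R_n(x)\ge(\log n)^{-sb-g(s,1)-o(1)}$.*

In particular, in a space of type 2 the small ball rate is minimax up to constants for all $s\ge2$.

We now tune the estimator. Let $m=\lfloor\delta\log n\rfloor$ for a sufficiently small constant $\delta>0$, and let $d_0=(b+1)\max(1,s)$. Choose $v\in\sqrt m\,B_H$ nearest to $x$. By (H4), we can choose $v'\in H$ with $\|x-v'\|\le m^{-d_0}$ and $|v'|_H\le m^C$. If $x\in H$, take $v=v'=x$. Theorem B.2 provides an orthonormal system of size $J\le m^C$ with
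$$\tau_J\,(1+\sqrt m+|v'|_H)\le m^{-d_0}. \tag{3.1}$$
Let $\mu$ and $\theta$ be the coordinates of $v$ and $v'$ in this system.

Call an orthonormal basis $(v_j)$ of $H$ *regular* if $\tau_J\lesssim J^{-b}$. Given such a basis, we use its first $J$ elements in (2.1), together with
$$S=\operatorname{diag}\big(\min(1,j/m)^{b+1}\big). \tag{3.2}$$

**Theorem 3.3.** *(i) With a regular basis, the maximal risk of $\widehat r(x)$ is $O((\log n)^{-s\min(b,c)})$. A regular basis exists whenever $q_{\mathfrak F}>1$.*

*(ii) If the regular basis also satisfies $\|v_j\|\lesssim j^{-b-1/q}$ for some $q\in[1,2]$, then*
$$\sup\mathbb E|\widehat r(x)-r(x)|\lesssim(\log n)^{-\min\{sc,\ sb+g(s,q)\}}.$$

*(iii) For every $\mathfrak F$ and every $b>0$, some Gaussian law on $\mathfrak F$ satisfies (H1) and the hypothesis of (ii) with $q=q_{\mathfrak F}$.*

These bounds give our main result.

**Theorem 3.4.** *Let $b>0$ and $s>0$. If $1<s<2$, assume that $\mathfrak F$ is $q$-smooth for all $1\le q<q_{\mathfrak F}$. Then*
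$$R_n(x)=(\log n)^{-s\min(b,c)+o(1)}$$
*holds for all $\gamma$ and $x$ satisfying (H1) and (H4) if and only if $q_{\mathfrak F}\ge\min(s,2)$.*

*Moreover, if $s\ge2$ and $x\in H$, then for every $\mathfrak F$ and every $\gamma$ satisfying (H1),*
$$(\log n)^{-s(b+1/q_{\mathfrak F}-1/2)-o(1)}\le R_n(x)\lesssim(\log n)^{-sb},$$
*and in every $\mathfrak F$ some such $\gamma$ attains the exponent on the left.*

The gain does not rest on knowing the covariance.

**Proposition 3.5.** *Let $x\in H$. Suppose that the coordinates $\xi_j$ of the regular basis arise by Gram–Schmidt orthonormalization, in $L^2(\gamma)$, of a known sequence of measurable linear functionals. The risk bounds of Theorem 3.3 remain true if the orthonormalization uses the empirical law of the $X_i$, with $J=\lceil m^{(d_0+1)/b}\rceil$ and with $\mu=\theta$ the resulting coordinates of $x$.*

### 3.4. Application to confidence intervals

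**Corollary 3.6.** *For each upper rate $a_n$ in Theorems 3.1 and 3.3, there is an interval of length $Ca_n$ whose coverage of $r(x)$ tends to one uniformly. For each lower rate $a_n$ in Theorems 3.1 and 3.2, an interval with uniform coverage $1-\alpha_0$ has length at least $c_0a_n$ with probability at least $1-2\alpha_0-1/n$, when the data are independent, $r=0$ and $n$ is large.*

## 4. Brownian covariates

Let $\gamma$ be Wiener measure on $\mathfrak F=L^q[0,1]$, where $q=\infty$ stands for $C[0,1]$. Condition (H1) holds with $b=1/2$ for every $q$ [19].

**Theorem 4.1.** *For all $1\le q\le\infty$ and $s>0$,*
$$R_n(x)\asymp(\log n)^{-\min\{sc,\ s/2+g(s,q)\}}.$$
*In particular, if $x(t)=\int_0^t\dot x$ with $\dot x\in L^2$, then*
$$R_n(x)\asymp\begin{cases}(\log n)^{-s/2},& q\ge\min(s,2),\\ (\log n)^{-(s/2+s/q-1)},& q\le s\le2,\\ (\log n)^{-s/q},& q\le2\le s.\end{cases}$$
*For $q<\infty$ these rates are attained by (2.1) with the Lévy–Ciesielski basis.*

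For example, take an operator on $L^1$ with a Lipschitz derivative. Its value at $0$ can be estimated with error $(\log n)^{-2}\asymp h_n^4$, although the nearest observation is at distance of order $h_n$. At a typical Brownian path the best error is of order $h_n^2$.

## 5. Concluding remarks

The small ball function has a centred part, measured by $b$, and a part due to the shift, measured by $c$. The shift limits estimation in the same way in every Banach space. The centred part does so for all designs only when the space has enough type.

Three questions remain open here. For $1<s<2$, our lower bound uses uniform smoothness, and we do not know whether type alone suffices. When $q_{\mathfrak F}<2$, we identify the largest gain and the Brownian rates, but have no formula for each individual Gaussian law. Finally, non-Gaussian designs and adaptation to $s$ are not treated.

## 6. Proof of the main results

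All statements concern large $n$. The lemmas are proved in Appendix A. The first one produces the gain.

**Lemma 6.1.** *Let $Z=\sum_{j\le J}G_jz_j$ with $z_j\in\mathfrak F$. Define*
$$P_tf(u)=\mathbb Ef(u+\sqrt tZ),\qquad\mathcal Af=\tfrac12\sum_jD^2f(z_j,z_j),$$
*and, with $\bar s=\min(s,2)$,*
$$\rho=\min\Big\{\ell(Z),\ \Big(\sum_j\|z_j\|^{\bar s}\Big)^{1/\bar s}\Big\}.$$
*There is $C_s$, depending only on $s$, such that for all $u,w\in\mathfrak F$,*
$$\Big|\sum_{i+2k\le p}\frac{(-1)^k}{i!\,k!}D^i(P_1\mathcal A^kf)(u)(w,\dots,w)-f(u+w)\Big|\le C_s[f]_s(\|w\|+\rho)^s .$$

We first turn this into a bias bound. Put $\bar r(u)=\mathbb Er(u+X')$. Then $[\bar r]_s\le M$ and $\mathbb E(Y\mid\xi)=\bar r(U\xi)$.

A vector $w\in H$ orthogonal to $v_1,\dots,v_J$ satisfies $\|w\|\le\tau_J|w|_H$. Hence (3.1) gives
$$\|x-U\theta\|\le2m^{-d_0},\qquad\|U(\theta-\mu)\|\le d_x(m)+3m^{-d_0}. \tag{6.1}$$
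Since $|r(x+w)-r(x)|\lesssim\|w\|^{\min(s,1)}+\|w\|^s$, we get $|\bar r(U\theta)-r(x)|\lesssim m^{-s(b+1)}$.

Let $\mathrm{He}_\alpha$ be the Hermite polynomials on $\mathbb R^J$. The reproducing kernel of the polynomials of degree at most $p$ under the standard normal law is
$$\Pi(y,y')=\sum_{|\alpha|\le p}\mathrm{He}_\alpha(y)\mathrm{He}_\alpha(y')/\alpha! .$$
Set $F(y)=\bar r(U\mu+USy)$ and $t(\mu,S)=\mathbb E[\Pi(G,\eta_*)F(G)]$.

Integration by parts gives $\mathbb E[\mathrm{He}_\alpha(G)F(G)]=\mathbb E\partial^\alpha F(G)$. Also, $\sum_\alpha\mathrm{He}_\alpha(y)z^\alpha/\alpha!=e^{\langle y,z\rangle-|z|^2/2}$. Therefore
$$t(\mu,S)=\sum_{i+2k\le p}\frac{(-1)^k}{i!\,k!}\,\mathbb E\big[\partial_{\eta_*}^i(\Delta/2)^kF(G)\big].$$
This is the sum in Lemma 6.1, with $z_j=S_{jj}v_j$, $u=U\mu$ and $w=U(\theta-\mu)$. For every choice of $\mu$ and $S$ we conclude that
$$|t(\mu,S)-r(x)|\lesssim(\|U(\theta-\mu)\|+\rho)^s+m^{-s(b+1)}. \tag{6.2}$$

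Two bounds control the stochastic error. Put $\kappa=\min(\nu/3,1/2)$. Davydov's inequality and (H2) give
$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^n\psi(X_i,Y_i)\Big)\lesssim n^{-\kappa}(\mathbb E|\psi|^3)^{2/3}. \tag{6.3}$$
If $L$ is a probability density with respect to $\mathbb P$, with corresponding expectation $\mathbb E_L$, the Cauchy–Schwarz inequality gives
$$\mathbb E|L\psi|^{12}\le(\mathbb EL^{23})^{1/2}(\mathbb E_L\psi^{24})^{1/2}. \tag{6.4}$$
The density $L_\mu=e^{\langle\mu,\xi\rangle-|\mu|^2/2}$ has $\mathbb EL_\mu^{23}\le e^{Cm}$, because $|\mu|^2\le m$. Also $\mathbb EY^4\le C$ by (H3).

**Lemma 6.2.** *With $S$ as in (3.2) and $\delta$ small,*
$$\mathbb E\big(|\widehat r(x)-r(x)|-|t(\mu,S)-r(x)|\big)_+\lesssim n^{-\kappa/4}.$$

For a regular basis and the matrix (3.2), we have
$$\det S\ge e^{-(b+1)m},\qquad\ell(USG)\lesssim\sum_{2^i\le m}(2^i/m)^{b+1}2^{-ib}+m^{-b}\lesssim m^{-b}. \tag{6.5}$$
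The first bound uses $m!\ge(m/e)^m$, and the second splits the indices into dyadic blocks.

For any admissible $S$, the law of $USG+X'$ is at most $\gamma/\det S$. Chebyshev's inequality then yields
$$\det S\le\tfrac43\,\gamma\big(2(\ell(USG)+\tau_J)B\big). \tag{6.6}$$

Let $l_k$ be the infimum of $\tau_k$ over all orthonormal systems of size $k$.

**Lemma 6.3.** *(i) We have $l_k=k^{-b+o(1)}$. If $q_{\mathfrak F}>1$, then $l_k\asymp k^{-b}$ and a regular basis exists.*

*(ii) For $\gamma$-almost every $x$, $d_x(t)\asymp t^{-b}$.*

All lower bounds use one observation. Suppose $f\in\mathcal H_s$ and $\gamma(f\ne0)\le n^{-2}$. Generate two samples, with $r=0$ and $r=f$, from the same covariates and errors. They coincide with probability at least $1-1/n$. Hence
$$R_n(x)\ge\tfrac12(1-1/n)|f(x)|. \tag{6.7}$$

We build $f$ from a bounded linear map $T:\mathfrak F\to\mathbb R^m$ with the following properties, where $B_2^m$ is the Euclidean unit ball:

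(T1) $\operatorname{Cov}(TX)\ge I$;

(T2) $\|T\|\le Cm^{b+1/q}$;

(T3) $\operatorname{vol}\big(m^{-b}T(B)+\sqrt m\,B_2^m\big)\le C^m$.

**Lemma 6.4.** *If $\mathfrak F$ has type $q>1$, such a map exists for all large $m$. In any $\mathfrak F$ there is a map satisfying (T1) and $\|T\|\le m^{b+1+o(1)}$.*

**Lemma 6.5.** *Let $1\le q\le2$. Assume either that $s\ge2$ and (T1)–(T2) hold, or that $1<s<2$, $q\le s$, $\mathfrak F$ is $q$-smooth and (T1)–(T3) hold. Then some $f\in\mathcal H_s$ satisfies*
$$f(x)\gtrsim m^{-sb-g(s,q)},\qquad\gamma(f\ne0)\le e^{-m}.$$
*For $s\ge2$, an extra factor $m^{o(1)}$ in (T2) costs a factor $m^{-o(1)}$ in $f(x)$.*

Fix a smooth function $\chi$ on $\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.

*Proof of Theorem 3.1.* For the upper bound we average over the centre of the kernel. Let $\epsilon=m^{-b}$, and let $\zeta$ be an independent copy of $G$ in $\mathbb R^J$. By Anderson's inequality and (H1), the event $E=\{\|U\zeta\|\le m^{-b}\}$ has probability at least $e^{-Cm}$. Define
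$$\mu_\zeta=\mu+\sqrt{1-\epsilon^2}\,\zeta,\qquad\Xi=\mu_\zeta+\epsilon G,\qquad\Omega=\frac{\mathbf 1_E}{\mathbb P(E)}\,\Pi\Big(G,\frac{\theta-\mu_\zeta}\epsilon\Big).$$
Let $\omega(y)=\mathbb E(\Omega\mid\Xi=y)$ and
$$\widetilde r=\frac1n\sum_{i=1}^nL_\mu(X_i)\,\omega(\xi(X_i))\,Y_i .$$
Since $\Xi\sim N(\mu,I)$,
$$\mathbb E\widetilde r=\mathbb E[\Omega\,\bar r(U\Xi)]=\mathbb E[t(\mu_\zeta,\epsilon I)\mid E].$$
Here $\rho\le\epsilon\,\ell(X)$. By (6.1) and (6.2), the bias is $O((d_x(m)+m^{-b})^s)$.

The quantities $J$, $|\theta|$ and $1/\epsilon$ are polynomial in $m$, so $\mathbb E\Omega^{24}\le e^{Cm}$. By (6.4), Jensen's inequality and Hölder's inequality, the third absolute moment of each summand is at most $e^{Cm}$. Now (6.3) gives $\operatorname{Var}\widetilde r\le e^{Cm}n^{-\kappa}\le n^{-\kappa/2}$ for small $\delta$. This proves the upper bound.

For the lower bound, let $c<\infty$, $t=4\log n$ and $d=d_x(t)$. By separation, some $x^*\in\mathfrak F^*$ of norm one satisfies $x^*(x)\ge d+\sigma\sqrt t$, where $\sigma^2=\operatorname{Var}x^*(X)$. The function
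$$f(u)=c_0d^s\chi\big(x^*(u-x)^2/d^2\big)$$
belongs to $\mathcal H_s$ for small $c_0$. If $f(X)\neq0$, then $x^*(X)>\sigma\sqrt t$, which has probability at most $n^{-2}$. Apply (6.7). The last assertion is Lemma 6.3(ii). ∎

*Proof of Theorem 3.2.* If $s\le1$, use $f(u)=(h-\|u-x\|)_+^s$ with $h=c_0(\log n)^{-b}$. Anderson's inequality and (H1) give $\gamma(f\ne0)\le n^{-2}$ for small $c_0$, so (6.7) applies.

If $s>1$, replace $q$ by $\min(q,s)$. This preserves the hypotheses, by Theorem B.3, and does not change $g(s,q)$. Apply Lemmas 6.4 and 6.5 with $m=\lceil2\log n\rceil$, and then (6.7). ∎

*Proof of Theorem 3.3.* Part (i) follows from (6.1), (6.2), (6.5) and Lemmas 6.2 and 6.3.

For (ii), only the case $\bar s>q$ is new. By (3.2), $\|z_j\|\lesssim\max(j,m)^{-b-1/q}$. Summing over $j$,
$$\rho^s\lesssim m^{s/\bar s-s(b+1/q)}=m^{-sb-g(s,q)}.$$
Insert this in (6.2) and use Lemma 6.2.

For (iii), let $q=q_{\mathfrak F}$. By Theorem B.3 we can choose, successively for $j\ge0$, vectors $u_{j1},\dots,u_{j2^j}$ with
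$$\|a\|_{\ell_q}\le\Big\|\sum_ia_iu_{ji}\Big\|\le2\|a\|_{\ell_q}.$$
Extend the coordinate functionals of each block to $\mathfrak F$, and choose all later blocks in their common kernel. This is possible because subspaces of finite codimension have the same types as $\mathfrak F$. Put
$$v_{ji}=2^{-j(b+1/q)}u_{ji},\qquad X=\sum_{j,i}G_{ji}v_{ji}.$$
Block $j$ has $\ell$-norm at most $2\cdot2^{-jb}$, so the series converges. The $G_{ji}$ can be recovered successively as continuous linear functionals of $X$. Thus $(v_{ji})$, ordered by blocks, is an orthonormal basis of $H$. It is regular and has the required decay.

It remains to check (H1). Bounds (6.5) and (6.6) with $J=m$ give $-\log\gamma(hB)\lesssim h^{-1/b}$. Conversely, Anderson's inequality and the volume of an $\ell_1$ ball give
$$\gamma(hB)\le\mathbb P\Big(\sum_i|G_{ji}|\le h2^{j(b+1)}\Big)\le(2eh2^{jb})^{2^j}.$$
Take the largest $j$ with $2eh2^{jb}\le1/e$. ∎

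*Proof of Theorem 3.4.* Suppose $q_{\mathfrak F}\ge\min(s,2)$, so that $g(s,q_{\mathfrak F})=0$. Theorems 3.1 and 3.2 give the stated equality, on letting $q\uparrow q_{\mathfrak F}$ when $s>1$. Otherwise $g(s,q_{\mathfrak F})>0$, and Theorem 3.3(ii)–(iii) contradicts the equality at $x=0$.

For $s\ge2$ we have $g(s,q_{\mathfrak F})=s(1/q_{\mathfrak F}-1/2)$. The same three theorems give the final assertion, using the last part of Theorem 3.2 when $q_{\mathfrak F}=1$. ∎

*Proof of Corollary 3.6.* In each upper bound, the error is $O(a_n)$ plus a term whose mean is $O(n^{-\kappa/4})$. Markov's inequality gives the coverage. In the coupling behind (6.7), with probability at least $1-2\alpha_0-1/n$ the two samples coincide and the interval contains both $0$ and $f(x)$. ∎

*Proof of Theorem 4.1.* Apart from the function $t$, the Lévy–Ciesielski basis consists of levels of $2^j$ disjoint tents, of width $2^{-j}$ and height $2^{-j/2-1}$. For $q<\infty$, each tent has norm of order $2^{-j(1/2+1/q)}$, and level $j$ has $\ell$-norm $O(2^{-j/2})$. Theorem 3.3 gives the upper bound. Theorem 3.1 gives it for $q=\infty$, and also gives the lower bound $(\log n)^{-sc}$.

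For $s\le1$, the remaining lower bound is in Theorem 3.2. For $s>1$, put $q_1=\min(q,s,2)$. The inclusion of $\mathfrak F$ in $L^{q_1}$ is a contraction, and $g(s,q_1)=g(s,q)$. We may therefore assume $q=q_1$.

Split $[0,1]$ into $m$ equal intervals. Let $h_j$ equal $1$ and $-1$ on the two halves of the $j$th interval, and $0$ elsewhere. Set
$$(Tu)_j=\sqrt{12}\,m^{3/2}\int h_ju .$$
Then $TX\sim N(0,I)$, which is (T1). Hölder's inequality gives $|Tu|\le\|Tu\|_{\ell_q}\le\sqrt{12}\,m^{1/2+1/q}\|u\|_q$, which is (T2). Also $\|Tu\|_{\ell_1}\le\sqrt{12}\,m^{3/2}\|u\|_q$. So the set in (T3) lies in the $\ell_1$ ball of radius $5m$, whose volume is at most $(10e)^m$. Apply Lemma 6.5 with $m=\lceil2\log n\rceil$, and then (6.7). ∎

## A. Appendix

*Proof of Lemma 6.1.* By homogeneity, assume $[f]_s\le1$. Averaging translates does not increase this seminorm.

Let $s\le2$. For a symmetric random vector $V$, Taylor's formula gives $|\mathbb Ef(y+V)-f(y)|\le\mathbb E\|V\|^s$. Apply this either to $Z$ or to its summands one at a time. We obtain $|P_1f-f|\le\rho^s$. Taylor's formula for $P_1f$ at $u$ finishes this case.

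Let $s>2$. We claim that, for $2<\sigma\le4$ and $t\ge0$,
$$|P_t\varphi-\varphi-t\mathcal A\varphi|\le C_\sigma[\varphi]_\sigma\,t^{\sigma/2}\rho^\sigma. \tag{A.1}$$
Let $V$ be symmetric, with values in the span of the $z_j$ and with the covariance of $Z$. The odd Taylor terms have mean zero, so
$$|\mathbb E\varphi(y+\sqrt tV)-\varphi(y)-t\mathcal A\varphi(y)|\le[\varphi]_\sigma t^{\sigma/2}\,\mathbb E\|V\|^\sigma. \tag{A.2}$$
If $\rho=\ell(Z)$, take $V=Z$ and use the equivalence of Gaussian moments.

Otherwise $\rho^2=\sum\|z_j\|^2$. Let $W$ take each of the values $\pm\rho z_j/\|z_j\|$ with probability $\|z_j\|^2/(2\rho^2)$. It has the covariance of $Z$, and $\|W\|=\rho$. Let $W_k$ be $k^{-1/2}$ times a sum of $k$ independent copies of $W$. Then $W_{2k}$ is $k^{-1/2}$ times a sum of $k$ independent copies of $W_2$, and $\|W_2\|\le\sqrt2\rho$. Exchange the $k$ summands one at a time, using (A.2) with $t/k$ in place of $t$. This gives
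$$|\mathbb E\varphi(y+\sqrt tW_{2k})-\mathbb E\varphi(y+\sqrt tW_k)|\le5[\varphi]_\sigma k^{1-\sigma/2}t^{\sigma/2}\rho^\sigma .$$
The right side is summable over $k=1,2,4,\dots$, because $\sigma>2$. By the finite-dimensional central limit theorem and uniform integrability, $\mathbb E\varphi(y+\sqrt tW_k)\to P_t\varphi(y)$. Together with (A.2) for $W$, this proves (A.1).

Put $\psi(t)=P_t\varphi(y)$, so that $\psi'(t)=P_t\mathcal A\varphi(y)$. Applying $P_t$ to (A.1) shows that
$$\mathcal E(t,h)=\psi(t+h)-\psi(t)-h\psi'(t)$$
is bounded in absolute value by $C[\varphi]_\sigma\rho^\sigma h^{\sigma/2}$. Moreover,
$$h\{\psi'(t+h)-\psi'(t)\}=\mathcal E(t,2h)-\mathcal E(t,h)-\mathcal E(t+h,h).$$
So $\psi'$ is Hölder of order $\sigma/2-1$ on $[0,\infty)$, with constant $C[\varphi]_\sigma\rho^\sigma$.

Since also $\mathcal Af=\frac12\mathbb ED^2f(Z,Z)$, we have $[\mathcal A^kf]_{s-2k}\le\rho^{2k}$ for $2k\le p$. Let $k_0=\lfloor p/2\rfloor$. Apply the preceding paragraph to $\varphi=\mathcal A^{k_0-1}f$ and $\sigma=s-2k_0+2\in(2,4]$. The $k_0$th derivative of $t\mapsto P_tf(y)$ then has Hölder constant $C\rho^s$. Expanding from $t=1$ to $t=0$,
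$$\Big|f(y)-\sum_{k\le k_0}\frac{(-1)^k}{k!}P_1\mathcal A^kf(y)\Big|\le C\rho^s .$$
Take $y=u+w$, and expand the $k$th term around $u$ to order $p-2k$. Its remainder is at most $\rho^{2k}\|w\|^{s-2k}$. ∎

*Proof of Lemma 6.2.* As functions of $\eta$, the regressors in (2.1) form a basis of the polynomials of degree at most $p$ that are invariant under orthogonal maps fixing $\mathbf e$. Let $\mathbf Q$ be an orthonormal basis of this space under the standard normal law. The space contains $\Pi(\cdot,\eta_*)$, so
$$\Pi(\cdot,\eta_*)=\mathbf Q(\eta_*)^\top\mathbf Q,\qquad|\mathbf Q(\eta_*)|^2=\Pi(\eta_*,\eta_*)\le m^C .$$
Both locating functions vanish at $\eta_*$. Therefore $\widehat a_{00}=\mathbf Q(\eta_*)^\top\mathbf A_n^{-1}\mathbf V_n$, where $\mathbf A_n$ and $\mathbf V_n$ are the sample means of $K\mathbf Q(\eta)\mathbf Q(\eta)^\top$ and $K\mathbf Q(\eta)Y$.

The kernel $K$ is a probability density under which $\eta$ is standard normal. Hence $\mathbb E\mathbf A_n=I$, and $\mathbf V=\mathbb E\mathbf V_n$ satisfies $\mathbf Q(\eta_*)^\top\mathbf V=t(\mu,S)$.

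We have $K\le L_\mu/\det S$. All fixed moments of $\mathbf Q(G)$ are bounded, by Theorem B.1. So (6.3)–(6.5) give
$$|\mathbf V|\le e^{Cm},\qquad\mathbb E\|\mathbf A_n-I\|+\mathbb E|\mathbf V_n-\mathbf V|\le e^{Cm}n^{-\kappa/2}.$$
On the event $\|\mathbf A_n-I\|\le1/2$,
$$|\mathbf A_n^{-1}\mathbf V_n-\mathbf V|\le2|\mathbf V_n-\mathbf V|+2\|\mathbf A_n-I\||\mathbf V|,$$
and truncation does not increase the error. The complement has probability at most $2e^{Cm}n^{-\kappa/2}$, and there the error is at most $2M$. Take $\delta$ small. ∎

*Proof of Proposition 3.5.* Here $\eta_*=0$, and (3.1) holds for large $n$. By (6.3) and the normal tail bound, the following holds outside an event of probability $O(n^{-\kappa/4})$: all $|\xi_j(X_i)|\le\log n$, and the empirical Gram matrix of $\xi$ is within $n^{-\kappa/4}$ of $I$ entrywise.

The Cholesky factor is Lipschitz near $I$ in the Frobenius norm. So the empirical coordinates are $(I+R)\xi$ with $\|R\|\le m^Cn^{-\kappa/4}$. Since $\|S^{-1}\|\le m^{b+1}$, each $\log K(X_i)$ and each $\mathbf Q(\eta(X_i))$ changes by at most $m^Cn^{-\kappa/4}$. Thus $\mathbf A_n$ and $\mathbf V_n$ change by at most
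$$m^Cn^{-\kappa/4}\cdot\frac1n\sum_iK(X_i)(1+|Y_i|),$$
whose mean is at most $e^{Cm}n^{-\kappa/4}$. The preceding proof now gives Lemma 6.2 with $n^{-\kappa/8}$, which suffices. ∎

*Proof of Lemma 6.3.* (i) The upper bounds are Theorem B.2. For the general lower bound, take a system of size $k$ with $\tau_k\le2l_k<1$, and put $S=\tau_kI$ in (6.6). By (H1), $\tau_k^{-1/b}\lesssim k\log(1/\tau_k)$. Hence $l_k\ge k^{-b-o(1)}$.

Now let $q_{\mathfrak F}>1$. Orthonormalizing nearly optimal systems of sizes $1,2,4,\dots$ in succession produces a regular basis.

Suppose $l_k<\epsilon k^{-b}$. Adjoin at most $k$ orthonormal vectors to the first $k$ basis vectors, so that the remainder has $\ell$-norm at most $\epsilon k^{-b}$. Let $S$ be $\epsilon$ times the matrix (3.2) with $m=k$. As in (6.5), $\ell(USG)\lesssim\epsilon k^{-b}$ and $\det S\ge\epsilon^{2k}e^{-(b+1)k}$. Then (6.6) and (H1) give
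$$c_0\epsilon^{-1/b}\le2\log(1/\epsilon)+b+2,$$
which fails for small $\epsilon$.

(ii) Estimates of this kind are known from Strassen's law [28], and the packing argument below is that of Kuelbs and Li [15]. By (H1) and Borell's inequality, $\mathbb P(d_X(Cm)>m^{-b})\le e^{-m}$.

For the converse, take a maximal subset of $\sqrt m\,B_H$ with mutual distances greater than $\epsilon m^{-b}$, and let $N$ be its size. Dilate it by a factor $\lambda$. The balls of radius $\lambda\epsilon m^{-b}/2$ around the new points are disjoint. The Cameron–Martin inequality gives
$$\log N\le\lambda^2m/2+C(\lambda\epsilon)^{-1/b}m .$$
By Anderson's inequality,
$$\mathbb P(d_X(m)\le\epsilon m^{-b})\le N\gamma(2\epsilon m^{-b}B)\le\exp\big\{m\big(\lambda^2/2+C(\lambda\epsilon)^{-1/b}-c_0\epsilon^{-1/b}\big)\big\}.$$
Choose $\lambda$ large and then $\epsilon$ small, so that this is at most $e^{-m}$. The Borel–Cantelli lemma and the monotonicity of $d_X$ finish the proof. ∎

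*Proof of Lemma 6.4.* Choose an orthonormal system of size $N>4m$ with $\tau_N\le l_{4m}/2$. By Lemma 6.3 we can take $N\le Cm$ when $q>1$, and $N\le m^{1+o(1)}$ in general.

Let $\mathcal S$ be the convex set of symmetric $N\times N$ matrices with $0\le S\le I$ and $\operatorname{tr}(I-S)\le2m$. Each such $S$ has at most $4m$ eigenvalues below $1/2$. If $P$ projects onto its other eigenvectors, then
$$l_{4m}\le\ell(UPG)+\tau_N\le2\ell(USG)+l_{4m}/2 .$$
So the convex set $\{USG:S\in\mathcal S\}$ is at distance at least $l_{4m}/4$ from $0$ in the Bochner space $L^2(\mathfrak F)$. Some functional $\Lambda$ of norm one on that space is therefore at least $l_{4m}/4$ on this set. Define $T_0u=(\Lambda(G_ju))_{j\le N}$. Then
$$\operatorname{tr}(T_0US)=\Lambda(USG)\ge l_{4m}/4\qquad(S\in\mathcal S).$$

Let $E$ be spanned by the top $2m$ eigenvectors of the symmetric part of $T_0U$. Take for $S$ the projection onto $E^\perp$. The remaining eigenvalues then sum to at least $l_{4m}/4$, so the top $2m$ are at least $\sigma=l_{4m}/(4N)$. For unit vectors $a\in E$,
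$$\operatorname{Var}\langle a,T_0X\rangle\ge|U^*T_0^*a|^2\ge\langle a,T_0Ua\rangle^2\ge\sigma^2. \tag{A.3}$$

Choose an orthonormal basis $a_1,\dots,a_{2m}$ of $E$ greedily, each $a_k$ maximizing $\omega_k=\|T_0^*a_k\|$ among unit vectors orthogonal to its predecessors. Pick unit vectors $u_k\in\mathfrak F$ with $\langle a_k,T_0u_k\rangle\ge\omega_k/2$. The $\omega_k$ are non-increasing, so the type inequality gives
$$m\omega_m/2\le\Lambda\Big(\sum_{k\le m}\langle a_k,G\rangle u_k\Big)\le Cm^{1/q}.$$
Set $Tu=\sigma^{-1}(\langle a_k,T_0u\rangle)_{m<k\le2m}$. Property (T1) follows from (A.3), and
$$\|T\|\le\omega_m/\sigma\lesssim m^{1/q-1}/\sigma .$$
When $q>1$ we have $1/\sigma\lesssim m^{b+1}$, which gives (T2). In general $1/\sigma\le m^{b+1+o(1)}$, and every space has type 1. This gives the last assertion of the lemma.

It remains to prove (T3) for $q>1$. We have $\sum_j(T_0w_j)_j\le\ell(\sum_jG_jw_j)$ for all $w_j\in\mathfrak F$. Theorem B.3(iii) therefore gives $\ell(T_0^*G)\le C$, and so $\ell(T^*G)\lesssim m^{b+1}$. The support function of the set in (T3) has Gaussian mean
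$$m^{-b}\,\mathbb E\|T^*G\|+\sqrt m\,\mathbb E|G|\lesssim m .$$
Urysohn's inequality yields (T3). ∎

*Proof of Lemma 6.5.* By (T1), the density of $T(X-x)$ is at most $1$. If $\mathcal D\subset\mathbb R^m$ has volume at most $C^m$, then for a small constant $\epsilon$,
$$\mathbb P(T(X-x)\in\epsilon\mathcal D)\le e^{-m}. \tag{A.4}$$

Let $s\ge2$. Take $\mathcal D=\sqrt m\,B_2^m$, put $\varrho=\min(1,\sqrt m/\|T\|)$, and set
$$f(u)=c_0\varrho^s\chi\big(|T(u-x)|^2/(\epsilon^2m)\big).$$
Each derivative of $y\mapsto\chi(|y|^2)$ is bounded independently of the dimension. Hence $\|D^kf\|\le Cc_0\varrho^{s-k}$ for $k\le p+1$, and $f\in\mathcal H_s$ for small $c_0$. By (T2), $\varrho\gtrsim m^{1/2-b-1/q}$. With (A.4), this proves both assertions for $s\ge2$.

Let $1<s<2$, and let $\mathcal D$ be the set in (T3). Pass to the equivalent $q$-smooth norm, which changes only constants. Define
$$\Phi(u)=\inf_{v\in\mathfrak F}\Big\{\Big(\frac{m^b\|v\|}\epsilon\Big)^q+\frac{|T(u-x-v)|^2}{\epsilon^2m}\Big\},\qquad A=m^{1-s(b+1/q)}\le1 .$$
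The function $\Phi$ is convex, continuous and nonnegative, and $\Phi(x)=0$. If $\Phi(u)<1$, then $T(u-x)\in\epsilon\mathcal D$.

An increment of $u$ can be absorbed in either term of the infimum. With $z=m^{b+1/q}\|w\|$ and $q\le s\le2$, this gives
$$0\le\Phi(u+w)+\Phi(u-w)-2\Phi(u)\le\frac Cm\min(z^q,z^2)\le\frac{C\|w\|^s}A .$$
By convexity, $\Phi$ is Fréchet differentiable and
$$0\le\Phi(u+w)-\Phi(u)-D\Phi(u)w\le C\|w\|^s/A. \tag{A.5}$$
Comparing (A.5) at $u$ and $u'$, for increments of length $\|u-u'\|$, shows that
$$\|D\Phi(u)-D\Phi(u')\|\le C\|u-u'\|^{s-1}/A .$$
Taking $\|w\|=A^{1/s}$ in (A.5) and using $\Phi\ge0$ shows that $\|D\Phi(u)\|\le CA^{-1/s}$ whenever $\Phi(u)\le1$.

Put $f=c_0A(1-\Phi)_+^2$, so that $Df=-2c_0A(1-\Phi)_+D\Phi$. Let $\Phi(u)\le\Phi(u')$ and $y=\|u-u'\|A^{-1/s}$. If $\Phi(u)\ge1$, then $Df$ vanishes at both points. Otherwise $\Phi(u')-\Phi(u)\le C(y+y^s)$, and
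$$\|Df(u)-Df(u')\|\le Cc_0A^{1-1/s}\{\min(1,y+y^s)+y^{s-1}\}\le Cc_0\|u-u'\|^{s-1}.$$
Also $Df(x)=0$ and $f(x)=c_0A=c_0m^{-sb-g(s,q)}$. Thus $f\in\mathcal H_s$ for small $c_0$, and (A.4) completes the proof. ∎

## B. Appendix

We collect the published results used above.

**Theorem B.1** (Gaussian inequalities [17, 19, 26]). *Let $A\subset\mathfrak F$ be closed, convex and symmetric.*

1. *(Anderson) $\gamma(u+A)\le\gamma(A)$ for all $u\in\mathfrak F$.*
2. *(Cameron–Martin) $\gamma(v+A)\ge e^{-|v|_H^2/2}\gamma(A)$ for all $v\in H$.*
3. *(Borell) If $\gamma(A)\ge e^{-t}$, then $\gamma(A+2\sqrt{2t}\,B_H)\ge1-e^{-t}$.*
4. *$\ell(URG)\le\|R\|\,\ell(UG)$ for every matrix $R$.*
5. *All moments of the norm of a centred Gaussian vector are equivalent, with constants independent of the space. The same holds for polynomials of bounded degree in Gaussian variables.*

**Theorem B.2** (Li and Linde [18]; see also [19]). *If $-\log\gamma(hB)\lesssim h^{-1/b}$, then $l_k\lesssim k^{-b}(1+\log k)$. If $\mathfrak F$ is $K$-convex, then $l_k\lesssim k^{-b}$.*

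**Theorem B.3.** *(i) (Maurey and Pisier [23]) For $q=q_{\mathfrak F}$ and every $k$, the space $\mathfrak F$ contains a subspace 2-isomorphic to $\ell_q^k$.*

*(ii) (Pisier [25]) A $q$-smooth space has type $q$, and is $q_1$-smooth for all $1\le q_1\le q$.*

*(iii) (Pisier [26, Chapters 2–3]) If $q_{\mathfrak F}>1$, then $\mathfrak F$ is $K$-convex. Consequently, for all finite families $(x_j^*)$ in $\mathfrak F^*$,*
$$\ell\Big(\sum_jG_jx_j^*\Big)\le C\sup\Big\{\sum_jx_j^*(w_j):\ \ell\Big(\sum_jG_jw_j\Big)\le1\Big\}.$$

**Theorem B.4.** *(i) (Urysohn [26]) A bounded convex set $\mathcal D\subset\mathbb R^m$ satisfies*
$$\operatorname{vol}(\mathcal D)^{1/m}\le\frac Cm\,\mathbb E\sup_{y\in\mathcal D}\langle G,y\rangle .$$

*(ii) (Davydov [27]) If the $\sigma$-algebras generated by real random variables $V$ and $V'$ have strong mixing coefficient at most $\alpha$, then*
$$|\operatorname{Cov}(V,V')|\le C\alpha^{1/3}(\mathbb E|V|^3)^{1/3}(\mathbb E|V'|^3)^{1/3}.$$
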